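# On Narrow Connectionist Models: One More Neuron vs. Exponentially Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare width with depth in layered networks of threshold neurons with binary inputs and arbitrary real weights. We give an explicit map from $n$ bits to $n$ bits that is computed by two layers of width $n+1$. Its exact computation at width $n$ is possible, but takes $\Theta(2^n/n)$ layers. The proof also determines which maps are computable at width $n$, answering a question of Ho. For a second explicit map, a bounded number of layers suffices if and only if the width is $n+\Omega(n)$. In contrast, a network with one output, boundedly many layers and polynomial width can always be simulated at width $n$ with polynomially many layers. An exponential gap returns for a decision problem when the input is read one digit at a time.

## 1 Introduction

A layered connectionist machine can be enlarged in two ways, and one would like to know how many layers are needed to make up for a loss of width. [Ho, 1989] compared the two resources by counting machines and recommended increasing the width. Counting, however, does not exhibit a function on which a wide machine is fast and a narrow one is slow. Ho also left open whether machines with $n$ inputs, $m$ outputs and width $\max\{n,m\}$ compute every map when given enough layers.

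The comparison was raised again for ReLU networks by [Lu et al., 2017], who proved a polynomial gap and asked whether an exponential one exists. [Vardi et al., 2022] showed that, for approximation on a bounded domain, width $\max\{n+2,10\}$ suffices at polynomial cost. An exponential bound is known for linear decision lists [Turán and Vatan, 1997]. It applies to machines in which $n$ neurons of each layer must copy the input and only one neuron is free. We know of no earlier superpolynomial gap for machines of width at least $n$ in which every neuron is free.

Our main result is that one neuron per layer can be worth exponentially many layers. Replace the second of $n$ bits by its 'exclusive or' with the first, and alter this permutation at one input. The resulting map takes two layers at width $n+1$ and $\Theta(2^n/n)$ layers at width $n$ (Theorem 6). The bound concerns exact computation and assumes nothing about the weights. It holds because a layer that loses little information must almost commute with complementing all the bits. The same fact settles Ho's question (Corollary 5).

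We then examine how far this advantage of width extends. At every width $n+o(n)$, an explicit permutation needs an unbounded number of layers, even if a third of the inputs may be answered wrongly (Theorem 9). With one output, machines of constant depth and polynomial width can be simulated at width $n$ with polynomially many layers (Corollary 12). For machines with feedback, one neuron again makes an exponential difference, on the problem of testing divisibility (Theorem 13).

## 2 Connectionist Models of Minimal Width

**Definition** A *neuron* computes a threshold function: its value is 1 if $a\cdot x>\theta$ and 0 otherwise, where $a$ and $\theta$ are real. A *layer* is a map between Boolean cubes whose coordinates are threshold functions. A *machine* with $t$ layers and width $w$ is a composition of $t$ layers
$$\{0,1\}^n\to\{0,1\}^w\to\cdots\to\{0,1\}^w\to\{0,1\}^m .$$
We write $D_w(f)$ for the least number of layers with which $f$ can be computed at width $w$. As in [Ho, 1989], $H_{nm}(t)$ is the class of maps computed with $t$ layers and width $\max\{n,m\}$.

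A neuron can copy a bit. Hence a machine can operate on some coordinates while preserving the others, and can operate on disjoint sets of coordinates in parallel.

Logarithms are to base 2, and Boolean vectors are added modulo 2. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\bar x=x+\mathbf 1$. A *pair* is a set $\{x,\bar x\}$. A map $f:\{0,1\}^n\to\{0,1\}^n$ *breaks* this pair if $f(\bar x)\ne\overline{f(x)}$. It is *self-dual* if it breaks no pair. A *hole* of $f$ is a point outside its image. We denote the number of broken pairs by $b(f)$ and the number of holes by $h(f)$.

**Lemma 1** *Let $p\in\{0,1\}^n$. The Boolean function that differs from $x_i$ exactly at $p$ is a threshold function. So is the function that differs from $x_i$ exactly at $p$ and $\bar p$.*

*Proof.* Complementing $x_i$ and the output if necessary, we may assume $p_i=0$. Let $s$ be the number of $j\ne i$ with $x_j=p_j$. This is an affine function of $x$ over the reals. The two functions are given by the inequalities $nx_i+s\ge n-1$ and $(n-2)x_i+s\ge n-1$. □

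The *move* $[p\to q]$ sends $p$ to $q$ and fixes all other points. By Lemma 1, it is a layer. Such layers are deterministic versions of the steps in [Sutskever and Hinton, 2008]. That moves generate all non-injective maps is due to [Howie, 1966]. We include a proof to count them.

**Lemma 2** *Every non-injective map $f:\{0,1\}^n\to\{0,1\}^n$ is a composition of at most $2^{n+1}$ moves.*

*Proof.* Suppose $f$ takes $r<2^n$ values. With $2^n-r$ moves, merge each nonempty set $f^{-1}(y)$ into one of its points. Regard that point as a token with destination $y$. The destinations are distinct, and some point is always empty.

Treat the tokens in turn. If the destination of a token is occupied by another token, move the latter to an empty point. Then move the former to its destination, where it is never disturbed again. The total is at most $2^n-r+2r$ moves. □

**Lemma 3** *Every self-dual permutation of $\{0,1\}^n$ is a composition of at most $2^{n-1}$ layers of width $n$.*

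*Proof.* The exchange of $p$ and $\bar p$ is a layer by Lemma 1. So is the cycle $p\to q\to\bar p\to\bar q\to p$ for $q\notin\{p,\bar p\}$. Indeed, it changes coordinate $i$ exactly at $p,\bar p$ if $p_i\ne q_i$, and exactly at $q,\bar q$ otherwise.

Let $f$ be a self-dual permutation with $f(p)=q\ne p$, and let $L$ be the layer above that sends $p$ to $q$. Then $L^{-1}f$ is self-dual, and it fixes $p$, $\bar p$ and every fixed point of $f$. The lemma follows by induction on the number of pairs that are not fixed pointwise. □

**Example 1** For distinct $i,j,l$, the *triple addition* $x_i\leftarrow x_i+x_j+x_l$ is a self-dual permutation of three coordinates. It takes at most four layers and no extra neuron.

The next theorem is the source of our exponential lower bounds. Its first step is the classical fact that a threshold function is comparable with its dual [Muroga, 1971].

**Theorem 4** *If $f\in H_{nn}(t)$, then $b(f)\le (nt+1)\,h(f)$.*

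*Proof.* Write $f=L_t\circ\cdots\circ L_1$ and $h=h(f)$. Consider a neuron of $L_i$, with weights $a$ and threshold $\theta$. The real number $a\cdot x+a\cdot\bar x$ does not depend on $x$. If it exceeds $2\theta$, the neuron is never 0 on both points of a pair. Otherwise it is never 1 on both. Hence, if the neuron fires on $N$ points, it is constant on exactly $|N-2^{n-1}|$ pairs.

The image of $L_i$ is at least as large as that of $f$, so $L_i$ has at most $h$ holes. Each of its neurons therefore takes each value on at least $2^{n-1}-h$ points, and $|N-2^{n-1}|\le h$. Summing over the neurons gives $b(L_i)\le nh$.

Choose a set $G$ of $2^n-h$ points on which $f$ is injective. At most $h$ pairs are not contained in $G$. For each pair in $G$ that $f$ breaks, there is a first layer $L_i$ after which its two images are not complementary. Just before this layer, its images form a pair broken by $L_i$. Every initial part of the machine is injective on $G$, so at most $b(L_i)$ pairs of $G$ are assigned to $L_i$ in this way. Thus $b(f)\le h+tnh$. □

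Ho asked whether there is a $t_0$ with $|H_{nm}(t_0)|=2^{m2^n}$. We can now answer this.

**Corollary 5** *Let $w=\max\{n,m\}$ and $t\ge 2^{w+1}$. If $n\ne m$, then $H_{nm}(t)$ contains every map. If $n=m$, it consists exactly of the non-injective maps and the self-dual permutations. Hence $t_0$ exists if and only if $n\ne m$ or $n=m=1$.*

*Proof.* If $m<n$, append zero outputs. If $m>n$, append inputs that are ignored. In both cases we obtain a non-injective map of $\{0,1\}^w$. Apply Lemma 2, then delete the added outputs or fix the added inputs to zero.

For $n=m$, Lemmas 2 and 3 give the maps listed. A computable permutation has $h(f)=0$, so it is self-dual by Theorem 4. Both permutations of one bit are self-dual, whereas $x_2\leftarrow x_2+x_1$ is not. □

Appending both an input and an output shows that width $n+1$ computes every map from $n$ bits to $n$ bits.

## 3 Width $n$ vs. Width $n+1$

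Let $n\ge3$. Put
$$C(x)=(x_1,\;x_1+x_2,\;x_3,\dots,x_n),\qquad f_C=C\circ[0\to e_n].$$
Thus $f_C$ agrees with $C$ except that $f_C(0)=e_n$. It is not injective, so it is computable at width $n$.

**Example 2** Take a first layer with the $n+1$ neurons
$$x_1,\quad x_1\vee x_2,\quad x_1\wedge x_2,\quad x_3,\ \dots,\ x_{n-1},\quad x_n\vee(\bar x_1\wedge\cdots\wedge\bar x_{n-1}).$$
The last of these is a threshold function by Lemma 1. The second output fires when $x_1\vee x_2$ is on and $x_1\wedge x_2$ is off. The other outputs are copies. Hence $D_{n+1}(f_C)\le2$.

**Theorem 6** *For $n\ge3$, we have $D_{n+1}(f_C)\le 2$ and*
$$\frac{2^{n-1}-1}{n}\;\le\; D_n(f_C)\;\le\;\frac{6\cdot2^n}{n}+4n .$$

*Proof.* The second output of $f_C$ is the same at $x$ and $\bar x$. So $b(f_C)=2^{n-1}$, while $h(f_C)=1$. Theorem 4 gives the lower bound.

For the upper bound, we begin with the move $[0\to e_n]$. It then suffices to compute $C$ on the nonzero points, and the point $0$ is available as an empty place. We will shift about $n$ points with each layer, as is done for probability mass in [Le Roux and Bengio, 2010].

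Let $\ell$ be the largest power of 2 that is at most $n-1$. Then $\ell$ is even and $\ell\ge n/2$. Put $p_0=0$ and $p_j=e_3+\cdots+e_{j+2}$ for $1\le j<\ell$. The vectors $e_2,p_1,\dots,p_{\ell-1}$ are linearly independent over $\mathbb F_2$. So there is a linear map $s:\mathbb F_2^n\to\mathbb F_2^{\log\ell}$ with $s(e_2)=0$ that takes each of its $\ell$ values once on $p_0,\dots,p_{\ell-1}$. The half cube $x_1=1$ is then partitioned into $2^{n-1}/\ell$ paths
$$v+p_0,\ v+p_1,\ \dots,\ v+p_{\ell-1}\qquad(v_1=1,\ s(v)=0).$$
Let $R$ be the permutation that rotates every path, sending $v+p_j$ to $v+p_{(j+1)\bmod\ell}$, and fixes the half cube $x_1=0$.

On nonzero inputs, the following three layers rotate one path and return all other points unchanged:

1. Move $v+p_{\ell-1}$ to $0$.
2. Send $v+p_j$ to $v+p_{j+1}$ for all $j\le\ell-2$ simultaneously, fixing all other points.
3. Move $0$ to $v+p_0$.

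The second step is a layer by Lemma 1, since it changes each coordinate at no more than one point. The reverse rotation is obtained by traversing the path backwards. Thus $R$ and $R^{-1}$ each take $3\cdot2^{n-1}/\ell$ layers on nonzero inputs.

Now let $\lambda(x)=x_1+x_3+x_4+\cdots+x_{\ell+1}$ and $\sigma(x)=x+\lambda(x)e_2$. Since $\lambda$ has $\ell$ terms, $\sigma$ is a product of $\ell/2$ triple additions and takes at most $2\ell$ layers.

A step of a rotation changes either 1 or $\ell-1$ of the coordinates $3,\dots,\ell+1$. Both numbers are odd, so $\lambda(Rx)=\lambda(x)+x_1$. Also $R(x+e_2)=R(x)+e_2$, because $s(e_2)=0$. Therefore
$$R^{-1}\sigma R(x)=x+(\lambda(x)+x_1)e_2,\qquad \sigma R^{-1}\sigma R(x)=x+x_1e_2=C(x).$$
All four factors preserve the set of nonzero points, so their implementations can be composed. The number of layers is at most $1+3\cdot2^n/\ell+4\ell\le 6\cdot 2^n/n+4n$. □

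This extends to a dichotomy for all linear permutations.

**Corollary 7** *Let $A$ be an invertible $n\times n$ matrix over $\mathbb F_2$, with $n\ge3$, and let $f_A=A\circ[0\to e_n]$. If $A\mathbf 1=\mathbf 1$, then $D_n(f_A)=O(n^2)$. Otherwise $D_n(f_A)=\Theta(2^n/n)$.*

*Proof.* Use the coordinates $z_1=x_1$ and $z_j=x_j+x_1$ for $j\ge2$. If $A\mathbf 1=\mathbf 1$, then $A$ transforms $z_2,\dots,z_n$ among themselves and adds a linear form in them to $z_1$. By Gaussian elimination, it is a product of $O(n^2)$ steps $z_i\leftarrow z_i+z_j$ with $i,j\ge2$ and fewer than $n$ steps $z_1\leftarrow z_1+z_j$. A step of the first kind is a triple addition. A step of the second kind consists of $n-2$ triple additions and the exchange of $x_1$ with $x_j$. So $A$ takes $O(n^2)$ layers.

Suppose $A\mathbf 1\ne\mathbf 1$. Then $f_A$ has one hole and breaks every pair except possibly $\{0,\mathbf 1\}$, so Theorem 4 gives the lower bound. Choose an invertible linear $S$ with $S\mathbf 1=\mathbf 1$ and $SC\mathbf 1=A\mathbf 1$. Then $S'=C^{-1}S^{-1}A$ also fixes $\mathbf 1$, and $f_A=S\circ f_C\circ S'\circ[0\to e_n]$. The first part and Theorem 6 give the upper bound. □

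**Example 3** The counter $x\mapsto\min\{x+1,\,2^n-1\}$ on $n$-bit integers has one hole and breaks every pair. At width $n$, adding one therefore takes at least $(2^{n-1}-1)/n$ layers.

Ho proved that $H_{nn}(t)$ grows strictly with $t$ until it reaches its final size. Corollary 5 and Theorem 6 place that point between $(2^{n-1}-1)/n$ and $2^{n+1}$. The usual bound of $2^{n^2}$ on the number of threshold functions gives only $\Omega(2^n/n^2)$. Our bound for an explicit map is thus larger than the counting bound for a random one.

Theorem 4 also tolerates a small error. A machine of width $n$ that agrees with $C$ outside a fraction $\eta>0$ of the inputs has at most $\eta2^n$ holes and breaks at least $(1/2-\eta)2^n$ pairs. It needs at least $(1/(2\eta)-2)/n$ layers.

## 4 Connectionist Models of Width $n+k$

With even one spare neuron, half of the states are unused and Theorem 4 no longer helps. We now show that a machine whose layers are nearly full of information can magnify small differences only gradually. For one neuron under uniform inputs and independent noise, stability is a theorem of [Peres, 2004]. We need a version for arbitrary distributions of high entropy, so that it can be applied to every layer.

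We write $\mathrm{Ent}$ for Shannon entropy and $\operatorname{dist}$ for Hamming distance. The entropy $\mathrm{Ent}(p)$ of a coin with bias $p$ satisfies the standard inequalities $\mathrm{Ent}(p)\le2\sqrt p$ and $1-\mathrm{Ent}(p)\ge2(p-\frac12)^2$.

**Theorem 8** *Let $F$ be computed with $t$ layers and width $w\ge\max\{n,m\}$, and let $0<\varepsilon\le1$. Let $X,X'$ be jointly distributed inputs with $\mathbb E\operatorname{dist}(X,X')\le\varepsilon w$. If both $F(X)$ and $F(X')$ have entropy at least $(1-\varepsilon)w$, then*
$$\mathbb E\operatorname{dist}(F(X),F(X'))\le4w\,\varepsilon^{4^{-t}}.$$

*Proof.* Pad the input and output with zeros to length $w$. Let $d_iw$ be the expected distance between the two states after $i$ layers, and put $\varepsilon_i=\varepsilon^{4^{-i}}$. We prove $d_i\le4\varepsilon_i$ by induction. The case $i=0$ holds by assumption.

Let $S,S'$ be the states after $i$ layers, and $Y,Y'$ those after $i+1$ layers. The output is a function of the state, so $Y$ and $Y'$ have entropy at least $(1-\varepsilon)w$. Let $Z=S-S'\in\{-1,0,1\}^w$ be the difference over the integers, and let $q_j=\Pr[Z_j\ne0]$. Then
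$$\mathrm{Ent}(Z)\le\sum_j\bigl(\mathrm{Ent}(q_j)+q_j\bigr)\le3\sum_j\sqrt{q_j}\le3w\sqrt{d_i}.$$
Put $p_j=\Pr[Y_j=1\mid Z]$ and $p_j'=\Pr[Y_j'=1\mid Z]$. By subadditivity of entropy,
$$2\sum_j\mathbb E\,(p_j-\tfrac12)^2\le w-\mathrm{Ent}(Y\mid Z)\le w-\mathrm{Ent}(Y)+\mathrm{Ent}(Z)\le(\varepsilon+3\sqrt{d_i})\,w .$$
The same holds for the $p'_j$.

If neuron $j$ has weights $a$, its two weighted sums differ by $a\cdot Z$. So once $Z$ is given, either $Y_j\ge Y_j'$ always or $Y_j\le Y_j'$ always. Consequently
$$\Pr[Y_j\ne Y_j'\mid Z]=|p_j-p_j'|\le|p_j-\tfrac12|+|p_j'-\tfrac12|.$$
Averaging over $j$ and $Z$ and applying the Cauchy–Schwarz inequality, we get
$$d_{i+1}\le\sqrt{2\varepsilon+6\sqrt{d_i}}\le\sqrt{14\sqrt{\varepsilon_i}}\le4\varepsilon_{i+1}.\qquad\square$$

For a vector $u$ with $u_1=0$, let $T_u(x)=x+x_1u$. Let $g=T_u$ for $u=e_2+\cdots+e_{\lfloor n/2\rfloor+1}$. This permutation complements half of the bits when the first bit is on. Depth bounds for this kind of operation in quantum circuits with few work bits appear in [Fang et al., 2006], for a different set of gates.

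**Theorem 9** *Let $n\ge4$ and $0\le k\le n$.*

*(a) A machine of width $n+k$ that agrees with $g$ on at least two thirds of the inputs has at least $\frac12\log\log\frac{n+k}{k+2}-1$ layers.*

*(b) If $k\ge1$, then $D_{n+k}(g)\le2+8\lceil\log(n/k)\rceil$.*

*In particular, as $n\to\infty$, the depth $D_{n+k}(g)$ stays bounded if and only if $k=\Omega(n)$.*

*Proof.* (a) Let $X$ be uniform on the set of $x$ such that the machine is correct at both $x$ and $x+e_1$. This set has at least $2^n/3$ points, and $X'=X+e_1$ is also uniform on it. Both outputs have entropy at least $n-2$. Their distance is $\lfloor n/2\rfloor+1\ge w/4$, where $w=n+k$. Theorem 8 with $\varepsilon=(k+2)/w$ gives $\varepsilon^{4^{-t}}\ge1/16$. That is, $4^{t+1}\ge\log(1/\varepsilon)$.

(b) If $u$ has at most $k$ ones, then $T_u$ takes two layers, with one spare neuron for each 'exclusive or' as in Example 2. In general, suppose $u$ has $r\le n/2$ ones. Choose $\lfloor r/2\rfloor$ disjoint triples $(i,j,l)$ with $u_i=u_j=1$ and $u_l=0$. Let $S$ perform $x_i\leftarrow x_i+x_j+x_l$ on all of them, which takes four layers.

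The map $S$ is a linear involution that preserves $x_1$. So $T_u=S\,T_{Su}\,S$, and $Su$ has $\lceil r/2\rceil$ ones. Each such reduction costs eight layers, and $\lceil\log(n/k)\rceil$ of them leave at most $k$ ones. □

## 5 Connectionist Models with One Output

The preceding bounds use the fact that the output determines almost all of the input. We show that nothing like Theorem 6 holds for one output. The following theorem is from [Barrington, 1989]. Formulas are built from NOT and from AND and OR of two arguments.

**Theorem 10 (Barrington)** *Let $\psi$ be a formula of depth $d$, and let $\pi$ be a cyclic permutation of five points. There is a sequence of at most $4^d$ instructions, each selecting one of two permutations of these points according to one variable, whose product is $\pi$ if $\psi=1$ and the identity if $\psi=0$.*

A machine of width $n$ has no free neuron in which to store the five points. We let the permutations act on the input itself.

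**Theorem 11** *If a Boolean function $\varphi$ of $n\ge5$ variables has a formula of depth $d$, then $D_n(\varphi)=O(4^d)$.*

*Proof.* Put $z_j=x_j+x_1$ for $j\ge2$. Describe an input by $x_1$, its *position* $u=(z_2,z_3,z_4)$, and $z=(z_5,\dots,z_n)$. Until the last step, we change only the position.

An instruction that permutes the eight positions according to one bit $z_j$, with $j\ge5$, is a self-dual permutation of the coordinates $x_1,\dots,x_4,x_j$. It takes $O(1)$ layers by Lemma 3. The 5-cycles generate all even permutations of the positions. So by Theorem 10, we can apply any even permutation conditionally on a formula in $z$ of depth $d+O(1)$, using $O(4^d)$ layers.

For given $z$, let the *type* $\tau_z(u)\in\{0,1\}^2$ consist of the values of $\varphi$ at $(x_1,u,z)$ for $x_1=0$ and $x_1=1$. There are only $4^8$ possible tables $\tau_z$. For each table $\tau$, the condition $\tau_z=\tau$ has a formula in $z$ of depth $d+O(1)$. Hence $O(4^d)$ layers suffice to apply an even permutation that depends in any prescribed way on $\tau_z$.

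Place a token of type $\tau_z(u)$ on each position $u$. We perform seven rounds, each with two steps:

1. If two tokens have the same type, bring them to $000$ and $001$ by an even permutation. Otherwise there are at most four tokens, and we use an even permutation that leaves $001$ empty.
2. Send position $001$ to $000$, merging the tokens if both positions are occupied.

The choices in the first step depend only on $\tau_z$ and the round. The second step is a fixed non-injective map of $x_1,\dots,x_4$, and takes $O(1)$ layers by Lemma 2.

After seven rounds, the remaining tokens have distinct types. One more even permutation brings each token of type $(\alpha,\beta)$ to position $(\alpha,\beta,0)$. This is possible because an even permutation of eight points can be prescribed on any six of them. The value of $\varphi$ is now $\alpha$ if $x_1=0$ and $\beta$ if $x_1=1$. This is a fixed function of four neurons, which takes $O(1)$ layers by Corollary 5. □

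**Corollary 12** *A machine with $n\ge5$ inputs, one output, $t$ layers and width $w\ge n$ can be simulated at width $n$ with $w^{O(t)}$ layers.*

*Proof.* A threshold function of $w$ variables can be given integer weights of $O(w\log w)$ bits [Muroga, 1971]. Carry-save addition followed by a comparison computes it in formula depth $O(\log w)$. Apply Theorem 11 with $d=O(t\log w)$. □

The situation changes when the input arrives one digit at a time. The machine must then keep its information, although it finally answers only yes or no.

**Definition** A *feedback machine* of width $w$ has $t$ layers of $w$ neurons, and each neuron has one additional link from the current input digit. For each digit, the state in $\{0,1\}^w$ passes through the $t$ layers, and the result becomes the state for the next digit. There is a fixed initial state and a fixed set of accepting states.

**Theorem 13** *Let $w\ge2$ and $q=2^w-1$. Consider feedback machines that decide whether a binary numeral of arbitrary length, read from its leading digit, is divisible by $q$.*

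*(a) There is no such machine of width $w-1$.*

*(b) At width $w$, the least number of layers lies between $(2^w-11)/(7w^2)$ and $2^{w+2}$.*

*(c) At width $w+1$, $8w+2$ layers suffice.*

*Proof.* (a) Appending a numeral $v$ of $w$ digits adds $v$ to the residue modulo $q$. So any two residues are distinguished by some continuation. Every reachable state $s$ therefore has a well-defined residue $\rho(s)$, and all $q$ residues occur. But $q>2^{w-1}$.

(b) For a word $v$, let $N_v$ be the map it induces on the $q+1$ states. Since $v$ permutes the residues, $N_v$ has at most one hole. By Theorem 4, it breaks at most $1+wt|v|$ pairs, where $|v|$ is the length of $v$.

Call $s$ *good* if $s$ and $\bar s$ are reachable and $\gamma(s)=\rho(\bar s)-\rho(s)$ is nonzero modulo $q$. Either exactly one state is unreachable and $\rho$ is injective, or all states are reachable and exactly two share a residue. In both cases at least $q-1$ states are good. If $s$ is good and $N_v$ does not break its pair, then $N_v(s)$ is good and
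$$\gamma(N_v(s))=2^{|v|}\gamma(s)\pmod q.$$

Let $v$ range over $0,\dots,q-1$, written with $w$ digits. By averaging, some good state $s$ has its pair broken by at most
$$\frac{2q(1+w^2t)}{q-1}\le3(1+w^2t)$$
of these words. The states $N_v(s)$ have distinct residues, and $2^w\equiv1\pmod q$. So $\gamma$ has one value $\gamma_0\ne0$ on a set $P$ of at least $q-3(1+w^2t)$ good states.

Now read the single digit 0. All but at most $2(1+wt)$ states of $P$ go to states with $\gamma=2\gamma_0\ne\gamma_0$, which lie outside $P$. This map has at most one hole, so it reduces the size of a set by at most one. Hence
$$q+1\ge2|P|-2(1+wt)-1\ge2q-9-(6w^2+2w)t.$$
This gives $7w^2t\ge2^w-11$.

For the upper bound, identify the states with $0,\dots,q$. For each digit $c$, the map $x\mapsto(2x+c)\bmod q$ is non-injective, so it is a product of at most $2^{w+1}$ moves. By Lemma 1 with $w+1$ variables, a move performed only when the digit equals $c$ takes one layer. Perform the moves for $c=0$ and then those for $c=1$.

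(c) Keep a representative $x\in\{0,\dots,q\}$ of the residue, together with a carry bit $\kappa$. One layer doubles $x$ modulo $q$ by rotating its bits, and loads the digit into $\kappa$. Then apply $(x_i,\kappa)\mapsto(x_i+\kappa,\ x_i\wedge\kappa)$ to each bit, starting with the lowest. This map of two bits is non-injective, so it takes at most eight layers. If the last carry is 1, then $x=0$, and a final layer copies the carry into the lowest bit. Start at $x=0$ and accept when $x\in\{0,q\}$. □

## 6 Conclusion

For maps from $n$ bits to $n$ bits, Ho's preference for width is justified in a strong form. Passing from width $n$ to width $n+1$ can reduce the number of layers for exact computation from $\Theta(2^n/n)$ to two. This is within a factor $O(n)$ of the largest possible saving, since every map computable at width $n$ takes at most $2^{n+1}$ layers. For feedforward machines with one output and constant depth, polynomially many layers can replace all of a polynomial width beyond $n$.

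For feedforward machines, our exponential bounds hold only at width $n$. At width $n+k$, Theorem 9 leaves a gap between $\log\log(n/k)$ and $\log(n/k)$. Superpolynomial bounds there may be difficult. For Turing machines that overwrite their input using $O(\log n)$ spare bits, [Cook et al., 2025] prove that some logspace functions cannot be computed, under a cryptographic assumption. They also show that an unconditional proof would separate NP from L. Open question: does the permutation $g$ need $\Omega(\log n)$ layers at width $n+1$?
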